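# When is excess demand a faithful representation of preferences?

Claude

*Autonomous unpublished manuscript*

## Abstract

General equilibrium theory often perturbs an excess demand function and reads the result as a perturbation of preferences. We ask when this reading is valid. We study exchange economies with $m$ consumers, $\ell$ goods, and continuous, strictly monotone, strictly convex preferences with interior demand. Excess demands are compared uniformly on a compact convex set of positive prices. By the Sonnenschein–Mantel–Debreu theorem, $\ell$ consumers suffice for every continuous excess demand function to come from *some* economy. We show that small changes in the excess demand of a *given* smooth economy can always be produced by small changes in its consumers' preferences if and only if $m\ge 2\ell-2$. The same inequality is necessary and sufficient for every open and dense property of excess demands to hold on an open and dense set of economies. For smooth $k$-parameter families, the exact threshold is $2\ell-2+k$.

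## 1. Introduction

The primitives of a model are seldom the objects used to solve it. Preferences are replaced by utility functions, and in general equilibrium a whole profile of utility functions is replaced by one excess demand function. Questions about robustness, genericity and comparative statics are then answered by perturbing the replacement.

For example, to show that an equilibrium is fragile, one exhibits a nearby excess demand function with no zero close to it. This says something about the economy only if the nearby function comes from nearby preferences. The Sonnenschein–Mantel–Debreu theorem does not guarantee that it does. The theorem supplies consumers who generate the perturbed function, but they need not resemble the consumers we started with.

Figure 1 shows the two replacements. Schenone [17] studies the first. He describes the *final topology* that the representation mapping $F$ induces on preferences, under which continuity in utilities and continuity in preferences agree. His key step is that $F$ is an open map: whichever utility we start from, all nearby preferences have nearby representations. We put the same two questions to the excess demand mapping $Z$. What is its final topology, and is it open?

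$$
\text{Utilities and endowments}\ \xrightarrow{\ F\ }\ \text{Economies}\ \xrightarrow{\ Z\ }\ \text{Excess demands}\ \xrightarrow{\ g\ }\ \text{Outcomes}
$$

*Figure 1: A model $g$ that is solved through excess demand.*

The two questions have different answers. Throughout, there are $m$ consumers and $\ell$ goods. Preferences are continuous, strictly monotone and strictly convex, demand is interior, and excess demands are compared uniformly on a compact convex set of positive prices.

Theorem 1 shows that the final topology of $Z$ is the uniform topology exactly when $m\ge\ell$. This is Debreu's number, as one would expect.

Theorem 2, our main result, shows that $Z$ is open at every smooth economy exactly when $m\ge2\ell-2$. When this inequality holds, any small change in market behavior can be attributed to small changes in the tastes of the existing consumers. This is true even if they start out identical. When it fails, a whole open set of economies has a nowhere dense set of excess demands. Thus, for $\ell\le m\le 2\ell-3$, rationality alone places no restriction on excess demand, but *approximate* knowledge of the economy can place an exact one.

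Theorems 3 and 4 treat smooth families of economies with $k$ parameters, for which the threshold is $2\ell-2+k$. In particular, perturbations of a homotopy require $2\ell-1$ consumers. Theorem 3 is quantitative: a change of size $\varepsilon$ in excess demand is produced by changes of order at most $\sqrt\varepsilon$ in utilities, with endowments held fixed.

**Related Literature.** The decomposition of excess demand is due to Sonnenschein [18], Mantel [13] and Debreu [5]. Refinements include Mas-Colell [15] and Kirman and Koch [11]. In these results the consumers are built to fit the function. We borrow Debreu's idea of multiplying individual excess demands by positive functions of prices. A Cobb–Douglas version of his construction, like the one in our proof of Proposition 1, appears in [19].

The closest work is Castro, Dakhlia and Gothen [2], who share our concern and show that nearby excess demand functions can be generated by nearby economies. Loi and Matta [12] stress the difference between realizing each member of a family and realizing the family continuously, and they realize a particular family with at most $2\ell$ consumers. Theorem 1 and Proposition 1 are results of this kind, and we include them as a benchmark. Theorems 2–4 differ in that the initial economy is given and no consumer may be added. To our knowledge, the resulting thresholds are new.

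Diewert [6] and Geanakoplos and Polemarchakis [9] show that excess demand is restricted in directions orthogonal to all individual trades. At a given price, such directions are exceptional once $m\ge\ell$. Our negative result rests on the fact that, with up to $2\ell-3$ consumers, they can exist robustly at *some* price. The count is Whitney's: smooth maps from $\mathbb R^d$ to $\mathbb R^{2d}$ are generically immersions, whereas maps to $\mathbb R^{2d-1}$ can have stable singular points [20, 21]. Our positive result needs more than Whitney's theorem, because singular points must be removed almost without changing aggregate demand. For this we adapt the cell-by-cell scheme that Donaldson [7] uses for quantitative transversality.

**Organization.** Section 2 sets up the model. Section 3 states the results for single economies and Section 4 those for families. Section 5 concludes. The appendix contains the proofs.

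## 2. Model

There are $\ell\ge2$ goods, and we write $d=\ell-1$. The consumption set is $X=\mathbb R^\ell_{++}$. The last good is the numeraire, so prices are $\bar p=(p,1)$ with $p\in\Omega=\mathbb R^d_{++}$. We fix a compact convex set $K\subset\Omega$ with nonempty interior.

Let $\mathcal U$ be the set of continuous, strictly increasing, strictly quasi-concave functions $u:X\to\mathbb R$ such that each set $\{y:u(y)\ge u(x)\}$ is closed in $\mathbb R^\ell$. Let $F(u)$ be the preference that $u$ represents, and let $\mathcal P=F(\mathcal U)$. Following Debreu [4], we call $u\in\mathcal U$ and $F(u)$ *smooth* if $u$ is $C^\infty$, $Du\gg0$, and $D^2u$ is negative definite on the orthogonal complement of $Du$.

We give $\mathcal P$ Schenone's topology, which is generated by the sets $\{\succ\ :x\succ y\}$ with $x,y\in X$.

**Remark 1.** This is the final topology of $F:\mathcal U\to\mathcal P$ when $\mathcal U$ has the pointwise topology. Indeed, $F$ is continuous, and the utility defined by $x\sim u(x)(1,\dots,1)$ depends continuously on $\succ$. On $\mathcal P$ it is also the topology of closed convergence (compare Kannai [10]). The reason is monotonicity: the set $\{(\succ,x,y):x\succ y\}$ is open, and every weakly ranked pair is a limit of strictly ranked pairs.

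An *economy* is a point $E=(\succ_i,\omega_i)_{i=1}^m$ of $\mathcal E_m=(\mathcal P\times X)^m$. It is smooth if all its preferences are. Let $z_i(p)\in\mathbb R^d$ be consumer $i$'s excess demand for the first $d$ goods. Walras' law determines the last coordinate. The *excess demand mapping* is

$$
Z:\mathcal E_m\to\mathcal Z=C(K,\mathbb R^d),\qquad Z(E)=\sum_{i=1}^m z_i .
$$

The space $\mathcal Z$ has the supremum norm, and $Z$ is continuous by Lemma 1. A function on a compact set is called smooth if it has a $C^\infty$ extension to a neighborhood of that set.

**Definition 1.** The *final topology* of $Z$ consists of the sets $A\subset\mathcal Z$ for which $Z^{-1}(A)$ is open. The mapping $Z$ is *open at $E$* if it sends every neighborhood of $E$ onto a neighborhood of $Z(E)$.

## 3. Results

We first let the analyst choose the economy behind each excess demand function. We then take the economy as given.

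### 3.1 No restrictions on the underlying economy

**Theorem 1.** *The final topology of $Z$ is the uniform topology if and only if $m\ge\ell$.*

Hence, when $m\ge\ell$, a model $g$ defined on $\mathcal Z$ is continuous in excess demand if and only if it is continuous in preferences and endowments. By Remark 1, the same holds with utilities in place of preferences.

This concerns continuity everywhere. If $g$ is discontinuous at $Z(E)$, Theorem 1 implies that the model is discontinuous at some economy, but not necessarily at $E$. That stronger conclusion follows when $Z$ is open at $E$.

### 3.2 Fixing the underlying economy

**Theorem 2.** *The following are equivalent.*

1. *$m\ge2\ell-2$.*
2. *$Z$ is open at every smooth economy.*
3. *$Z$ restricts to an open map from the smooth economies to the smooth functions in $\mathcal Z$, both with their subspace topologies.*
4. *For every open and dense set $A\subset\mathcal Z$, the set $Z^{-1}(A)$ is open and dense in $\mathcal E_m$.*

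The intuition is as follows. A small change in a smooth preference can multiply $z_i(p)$ by any continuous function of $p$ that is close to one. If $z_1(p),\dots,z_m(p)$ span $\mathbb R^d$ at every price, such changes produce every small change in the sum. Spanning fails when some price $p$ and direction $\xi$ satisfy

$$
\xi\cdot z_1(p)=\dots=\xi\cdot z_m(p)=0. \tag{1}
$$

These are $m$ equations in $d+(d-1)=2\ell-3$ unknowns. When $m\le2\ell-3$, they can have solutions that no small perturbation removes.

**Example 1.** Take three goods and three Cobb–Douglas consumers.

| Consumer | Expenditure shares | Endowment | $z_i(1,1)$ |
|---|---|---|---|
| 1 | $(1/2,1/4,1/4)$ | $(2,1,1)$ | $(0,0)$ |
| 2 | $(1/2,1/8,3/8)$ | $(2,1,1)$ | $(0,-1/2)$ |
| 3 | $(1/2,1/4,1/4)$ | $(3,1,2)$ | $(0,1/2)$ |

At the equilibrium $p=(1,1)$ nobody trades good 1, so (1) holds with $\xi=(1,0)$. This solution is regular by formula (9) in the appendix, so every nearby economy has a solution close to it. A price change along the corresponding direction is compensated for all consumers at once. The market must therefore obey the law of demand on that line.

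Now add $\varepsilon\sin(Rp_1)$ to the excess demand for good 1. For large $R$, the law of demand fails on every nearby line. By Debreu's theorem, the new function is generated by some three consumers. However small $\varepsilon$ is, they cannot be close to the three in the table.

The sufficiency of $m\ge2\ell-2$ is harder than the count suggests. If consumers are identical and $\ell\ge3$, then (1) has solutions at every price. A generic perturbation removes them. But it also moves aggregate demand, possibly by more than small multipliers can undo. We construct perturbations that oscillate at frequency $N$, separate the individual trades by order $1/N$, and move their sum only by order $1/N^2$.

**Corollary 1.** *Let $m\ge2\ell-2$.*

1. *If a property of excess demand holds outside a meagre subset of $\mathcal Z$, then it holds outside a meagre set of economies.*
2. *$Z$ is open at every economy outside a meagre set.*
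3. *Let $E$ be smooth and let $A\subset K$. Every economy near $E$ has an equilibrium price in $A$ if and only if every function near $Z(E)$ has a zero in $A$.*

## 4. Families of economies

Homotopy methods deform one system of equilibrium equations into another, and the deformation is often perturbed to make it regular (see Eaves and Schmedders [8]). We now ask whether the perturbed deformation still describes a deformation of preferences.

Let $T=[0,1]^k$, which is a single point when $k=0$. A *family* is a continuous map $s\mapsto E_s$ from $T$ to $\mathcal E_m$. The set of families has the compact-open topology. The excess demand of a family is the function $(p,s)\mapsto Z(E_s)(p)$ in $C(K\times T,\mathbb R^d)$. A family is *smooth* if it is given by $C^\infty$ functions $u_i(x,s)$ and $\omega_i(s)$, defined for $s$ in a neighborhood of $T$, such that each $u_i(\cdot,s)$ is a smooth utility.

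If we may choose the economies, the number of parameters is irrelevant.

**Proposition 1.** *If $m\ge\ell$, then for every $k$, each function in $C(K\times T,\mathbb R^d)$ is the excess demand of a family.*

If the economies are given, each parameter costs one consumer.

**Theorem 3.** *Let $m\ge2\ell-2+k$, and let $(u_i,\omega_i)_{i=1}^m$ be a smooth family with excess demand $\zeta_0$. There are $C,\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $\zeta\in C(K\times T,\mathbb R^d)$ satisfies $\|\zeta-\zeta_0\|\le\varepsilon$, then $\zeta$ is the excess demand of a family with the same endowments and with jointly continuous utilities $\tilde u_i$ such that*

$$
\sup_{X\times T}|\tilde u_i-u_i|\le C\sqrt\varepsilon\qquad(i=1,\dots,m).
$$

*If $\zeta$ is smooth, the new family can be taken smooth.*

**Theorem 4.** *Let $m<2\ell-2+k$. There is a smooth family of Cobb–Douglas economies with a neighborhood whose excess demands form a nowhere dense subset of $C(K\times T,\mathbb R^d)$.*

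Theorem 3 changes only preferences, while the obstruction in Theorem 4 survives changes in endowments as well. Theorem 4 also shows that no fixed number of consumers works for all $k$.

## 5. Conclusions

The Sonnenschein–Mantel–Debreu theorem is often taken as permission to perturb excess demand freely. For uniformly small perturbations on a compact set of prices, this is justified at all smooth economies exactly when there are at least $2\ell-2$ consumers. The same number decides whether open and dense properties of excess demand always transfer to economies.

Two questions remain. We prove openness at all smooth economies and outside a meagre set, but we do not know whether it holds at every non-smooth economy. We also do not determine the threshold for topologies that control derivatives of demand.

## A. Proofs

Vectors and matrices carry the Euclidean norm, and $\mathbf 1$ is a vector of ones. Superscripts on bundles index goods. Inequalities between symmetric matrices refer to quadratic forms. We write $\|B\|_{C^1(Q)}=\sup_Q|B|+\sup_Q|DB|$. The constant $C$ may change from line to line.

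The first three lemmas are standard. We prove them in the form we need.

**Lemma 1.** *Demand is jointly continuous in $(\succ,\omega,p)$. Hence each map $E\mapsto z_i\in\mathcal Z$ is continuous, and so is $Z$.*

*Proof.* Demand exists because the affordable bundles at least as good as $\omega$ form a compact set. It is unique by strict convexity.

Let $x$ be the demand at $(\succ,\omega,p)$ and let $V$ be an open neighborhood of $x$. The set $\Gamma=\{y\in\mathbb R^\ell_+:\bar p\cdot y\le\bar p\cdot\omega\}\setminus V$ is compact and misses the closed upper contour set of $x$. So for each $y\in\Gamma$ there are $y^+\gg y$ and $x^-\ll x$ with $x^-\succ y^+$. Finitely many of the open sets $\{y':y'\ll y^+\}$ cover $\Gamma$.

For all nearby $(\succ',\omega',p')$, these finitely many comparisons persist and each $x^-$ is affordable. Moreover, the budget set is covered by $V$ and the same finitely many open sets. By monotonicity, demand lies in $V$. The second claim follows because $K$ is compact. ∎

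The next lemma is a version of the approximation theorem in [14]. The construction follows [1, 3].

**Lemma 2.** *Smooth preferences are dense in $\mathcal P$.*

*Proof.* Fix $\succ$ and finitely many distinct bundles $x_j$. We find a smooth preference that preserves all strict comparisons among them. By strict convexity and monotonicity, there is $q_j\gg0$ such that $q_j\cdot(y-x_j)>0$ whenever $y\succsim x_j$ and $y\ne x_j$.

We define affine functions $A_j(x)=t_j+\beta_jq_j\cdot(x-x_j)$ one indifference class at a time, from best to worst. Give the members of the current class a common value $t_j$. Take it below all earlier values $t_r$, and below $A_r(x_j)$ for all earlier $r$ and all $j$ in the class. Then take $\beta_j>0$ so large that $A_j(x_r)\ge t_r$ whenever $x_r\succsim x_j$. It follows that $\min_rA_r(x_j)=t_j$ for every $j$.

The functions

$$
u_R(x)=-\frac1R\log\sum_r \exp(-RA_r(x))+\frac1R\sum_{c=1}^\ell\log x^c
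$$

are smooth utilities. They converge pointwise to $\min_rA_r$ as $R\to\infty$, so a large $R$ works. ∎

**Lemma 3.** *If (1) holds in an economy $E$, then $\tau\,\xi\cdot Z(E)(p+\tau\xi)\le0$ whenever $p+\tau\xi\in K$.*

*Proof.* Let $q=p+\tau\xi$, and let $x_i$ denote demand. Then $\bar q\cdot(x_i(p)-\omega_i)=\tau\xi\cdot z_i(p)=0$, so $x_i(q)\succsim_ix_i(p)$. By monotonicity, $0\le\bar p\cdot(x_i(q)-\omega_i)=-\tau\xi\cdot z_i(q)$. Sum over $i$. ∎

### A.1 Perturbing one consumer

Fix one consumer $(u,\omega)$ of a smooth family, defined for $s$ in an open set $S\supset T$. Let $e(p,t,s)$ be the least cost of utility level $t$ at prices $\bar p$. It is defined on the open set $O=\{(p,t,s):p\in\Omega,\ s\in S,\ t\in u(X,s)\}$.

We use the following facts from smooth demand theory [16, Chapter 2]. The function $e$ is $C^\infty$, with $e_t>0$ and $D_p^2e<0$. Compensated demand is

$$
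H=(D_pe,\ e-p\cdot D_pe).
$$

It satisfies $u(H,s)=t$, and $(p,t,s)\mapsto(H,s)$ is a diffeomorphism from $O$ onto $X\times S$.

Put $b=e-\bar p\cdot\omega(s)$. The consumer attains the utility level $v(p,s)$ that solves $b(p,v,s)=0$, and has excess demand $z(p,s)=D_pb(p,v,s)$. Let $\lambda(p,s)=b_t(p,v,s)>0$. Then $D_pv=-z/\lambda$, which gives the Slutsky equation

$$
\xi\cdot (D_pz)\xi=\xi\cdot(D_p^2e)\xi-\lambda^{-1}(\xi\cdot D_pe_t)(\xi\cdot z). \tag{2}
$$

We perturb preferences by perturbing $e$.

**Lemma 4.** *Let $\tilde e:O\to\mathbb R$ be $C^1$ and equal to $e$ outside a compact set. Suppose that $\tilde e$ is strictly concave in $p$, that $\tilde e_t>0$, and that $\tilde H=(D_p\tilde e,\ \tilde e-p\cdot D_p\tilde e)$ takes values in $X$.*

*Then $\tilde u(\tilde H(p,t,s),s)=t$ defines a continuous function on $X\times S$ with $\tilde u(\cdot,s)\in\mathcal U$. Its demand at prices $\bar p$ and wealth $\tilde e(p,t,s)$ is $\tilde H(p,t,s)$. If $\tilde e$ is $C^\infty$ and $D_p^2\tilde e<0$, then $\tilde u$ is $C^\infty$ and each $\tilde u(\cdot,s)$ is a smooth utility.*

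*Proof.* Fix $s$ and omit it. Strict concavity gives

$$
\bar p\cdot\tilde H(q,t)=\tilde e(q,t)+D_p\tilde e(q,t)\cdot(p-q)\ge\tilde e(p,t),
$$

with equality exactly when $q=p$. Since $\tilde e_t>0$, it follows that

$$
\bar p\cdot\tilde H(q,t')>\bar p\cdot\tilde H(p,t)\quad\text{whenever }t'\ge t\text{ and }(q,t')\ne(p,t). \tag{3}
$$

Thus $\tilde H$ is injective, and its image is open by invariance of domain. It agrees with $H$ outside a compact set, so it is proper and its image is closed in $X$. Hence it is onto $X$. By invariance of domain again, the continuous bijection $(p,t,s)\mapsto(\tilde H,s)$ is a homeomorphism. So $\tilde u$ is well defined and continuous.

By (3), any other bundle that costs no more than $x=\tilde H(p,t)$ at prices $\bar p$ is strictly worse than $x$. This proves the claim about demand, and it proves strict monotonicity. It also proves strict quasi-concavity: if $x$ lies strictly between two bundles, one of them costs no more than $x$. The function $\tilde u$ has the same range as $u$ and equals $u$ outside a compact subset of $X$. Its upper contour sets are therefore closed in $\mathbb R^\ell$.

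In the smooth case, $D_p\tilde H$ maps $\mathbb R^d$ isomorphically onto $\bar p^{\perp}$, and $\bar p\cdot\tilde H_t=\tilde e_t>0$. So $(\tilde H,s)$ is a diffeomorphism, $\tilde u$ is $C^\infty$, and $D\tilde u(\tilde H)=\bar p/\tilde e_t\gg0$. For $w=(D_p\tilde H)\xi$ with $\xi\neq0$, differentiating this identity gives $w\cdot(D^2\tilde u)w=\xi\cdot(D_p^2\tilde e)\xi/\tilde e_t<0$. ∎

The next device rescales the gradient of a function on its zero set while preserving concavity. Let $G:\mathbb R\to\mathbb R$ be $C^\infty$ and concave, with $G'$ bounded between two positive constants. For $C^\infty$ functions $B,\theta$ and a number $\kappa>0$, put

$$
B^\kappa=\kappa\,[G(r)-G(\theta)],\qquad r=B/\kappa+\theta. \tag{4}
$$

By the mean value theorem, $B^\kappa$ is at each point $B$ times a value of $G'$. So the two functions have the same zeros. Differentiating, and dropping a negative semidefinite term containing $G''(r)$, we get

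$$
DB^\kappa=G'(r)DB+\kappa\,[G'(r)-G'(\theta)]D\theta, \tag{5}
$$

$$
D_p^2B^\kappa\le G'(r)D_p^2B+\kappa\,[G'(r)D_p^2\theta-D_p^2(G\circ\theta)]. \tag{6}
$$

On compact sets, the last terms of (5) and (6) are $O(\kappa)$. Where $B=0$ we have $r=\theta$, and therefore $DB^\kappa=G'(\theta)DB$ exactly.

**Lemma 5.** *Let $B$ be $C^\infty$ near a compact set $Q\subset O$. Suppose $\|B\|_{C^1(Q)}\le M$ and $D_p^2B\le-\mu I$ on $Q$, where $M,\mu>0$. Let $a$ be a continuous function of $(p,s)\in\mathbb R^{d+k}$ with $|a|\le\delta$, where $0<\delta\le1/100$. Then there are functions $B_\nu$, $C^\infty$ near $Q$, with*

$$
\|B_\nu-B\|_{C^1(Q)}\le16M\delta,\qquad D_p^2B_\nu\le-\tfrac\mu2I\ \text{ on }Q.
$$

*They converge in $C^1(Q)$ to a function $B_\infty$ such that $B_\infty=0$ and $DB_\infty=(1+a)DB$ wherever $B=0$. If $a$ is $C^\infty$, the sequence can be taken constant.*

*Proof.* Suppose first that $a$ is $C^\infty$ and $|a|<\beta<1/2$. Take $G(r)=r-\beta\sqrt{1+r^2}$, so that $G'$ is a decreasing diffeomorphism from $\mathbb R$ onto $(1-\beta,1+\beta)$. Take $\theta=(G')^{-1}(1+a)$. For small $\kappa$, formulas (4)–(6) give

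$$
\|B^\kappa-B\|_{C^1(Q)}\le2\beta M,\qquad D_p^2B^\kappa\le-(1-2\beta)\mu I.
$$

The zeros are unchanged, and on them the gradient is multiplied by $1+a$. With $\beta=2\delta$, this settles the smooth case.

In general, choose $C^\infty$ functions $\alpha_\nu$ with $\alpha_0=0$ and $|\alpha_\nu-a|\le2^{-\nu}\delta$. Define $a_\nu$ by $1+a_\nu=(1+\alpha_\nu)/(1+\alpha_{\nu-1})$. Then $|a_\nu|<\beta_\nu:=4\cdot2^{-\nu}\delta$, and $\sum_{\nu\ge1}\beta_\nu=4\delta$. Starting from $B_0=B$, obtain $B_\nu$ by applying the first paragraph to $B_{\nu-1}$, $a_\nu$ and $\beta_\nu$.

The $C^1$ norms stay below $M\prod(1+2\beta_\nu)\le2M$. So the increments are at most $4M\beta_\nu$, and their sum is at most $16M\delta$. The concavity constants stay above $\mu\prod(1-2\beta_\nu)\ge\mu/2$. Where $B=0$, we have $B_\nu=0$ and $DB_\nu=(1+\alpha_\nu)DB$. Let $\nu\to\infty$. ∎

We can now change both the direction and the length of a consumer's trades.

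**Lemma 6.** *There are $\delta_0,C>0$, depending only on the consumer and on $K\times T$, with the following property. Let $0<\delta\le\delta_0$. Let $h$ be $C^\infty$ and $a$ be continuous on $\mathbb R^{d+k}$, with*

$$
|h|+|Dh|\le\delta,\qquad|D^2h|\le\delta_0,\qquad|a|\le\delta .
$$

*Then there is a continuous $\tilde u$ with $\tilde u(\cdot,s)\in\mathcal U$ and $\sup|\tilde u-u|\le C\delta$ whose excess demand on $K\times T$, at the endowment $\omega(s)$, is*

$$
(1+a)(z+\lambda D_ph).
$$

*If $a$ is $C^\infty$, then $\tilde u$ is $C^\infty$ and each $\tilde u(\cdot,s)$ is a smooth utility.*

*Proof.* Take a $C^\infty$ function $\chi:O\to[0,1]$ with compact support that equals $1$ near $\{(p,v(p,s),s):(p,s)\in K\times T\}$. Let $Q\subset O$ be a compact neighborhood of its support. Choose $\mu>0$ with $D_p^2b\le-2\mu I$ on $Q$. We take $\delta_0$ small enough for each step below.

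Put $B(p,t,s)=b(p,t+h(p,s),s)$. This function is defined near $Q$. By the chain rule, $\|B-b\|_{C^1(Q)}\le C\delta$ and $D_p^2B=D_p^2b+O(\delta_0)\le-\mu I$ on $Q$. Apply Lemma 5 and set

$$
e_\nu=e+\chi\,(B_\nu-b),\qquad\tilde e=e+\chi\,(B_\infty-b).
$$

Since $\|B_\nu-b\|_{C^1(Q)}\le C\delta$, we have on $Q$, uniformly in $\nu$,

$$
D_p^2e_\nu=(1-\chi)D_p^2b+\chi D_p^2B_\nu+O(\delta)\le-\tfrac\mu4I .
$$

Outside the support of $\chi$, $e_\nu=e$. The limit $\tilde e$ is therefore $C^1$ and locally strongly concave in $p$, hence strictly concave in $p$. It is within $C\delta$ of $e$ in $C^1(Q)$. So $\tilde e_t>0$, $|\tilde H-H|\le C\delta$, and $\tilde H$ takes values in $X$.

Lemma 4 now gives $\tilde u$, including the smoothness claim. At the bundle $x=\tilde H(p,t,s)$,

$$
|\tilde u(x,s)-u(x,s)|=|u(H,s)-u(\tilde H,s)|\le C\delta ,
$$

because $\tilde H=H$ outside $Q$.

Finally, let $(p,s)\in K\times T$ and $t=v(p,s)-h(p,s)$. Near $(p,t,s)$ we have $\chi=1$, so $\tilde e-\bar p\cdot\omega=B_\infty$. At that point, $B=0$ and $D_pB=z+\lambda D_ph$. Thus $\tilde e=\bar p\cdot\omega$ there, and excess demand is $D_pB_\infty=(1+a)(z+\lambda D_ph)$. ∎

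### A.2 Proof of Theorem 3

Let $n=d+k$, so that the hypothesis reads $m\ge n+d$. Let $J=[-1,1]^n$. We call an $m\times d$ matrix *balanced* if its rows sum to zero.

The next lemma removes the solutions of (1) from one small cell. It is essential that $\rho$ does not depend on the size of $\Psi$, which can be of order $N$ in the application.

**Lemma 7.** *Let $m\ge n+d$. For all $L,\mu>0$ and $0<\sigma\le1$ there is $\rho>0$ with the following property. Let $\Psi$ be an $L$-Lipschitz map from $J$ to the $m\times d$ matrices that satisfies this condition:*

> *(∗) If $\xi$ is a unit vector and $|\Psi(\eta_0)\xi|\le2$ for some $\eta_0\in J$, then throughout $J$ the function $\eta\mapsto\mathbf 1\cdot\Psi(\eta)\xi$ decreases at rate at least $\mu$ in the direction $(\xi,0)\in\mathbb R^d\times\mathbb R^k$.*

*Then there is a balanced matrix $W$ with $|W|\le\sigma$ such that $|(\Psi(\eta)+W)\xi|\ge\rho|\xi|$ for all $\eta\in J$ and $\xi\in\mathbb R^d$.*

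*Proof.* All constants in this proof depend only on $n,d,m,L,\mu,\sigma$.

*Step 1: normalizing directions.* Let $M=\Psi(0)$ and $R=(I+M^\top M)^{-1/2}$. Let $\mathbb S$ be the unit sphere of $\mathbb R^d$ with its surface measure, which is counting measure if $d=1$. For $w\in\mathbb S$ we have $|Rw|^2+|MRw|^2=1$. For $|W|\le\sigma$, define

$$
\Theta_W(\eta,w)=(\Psi(\eta)+W)Rw\qquad\text{on }J\times\mathbb S .
$$

Put $L_1=L\sqrt n+1$, so that $|\Psi(\eta)+W-M|\le L_1$. Both $R$ and $MR$ have operator norm at most one. Hence $\Theta_W$ is Lipschitz with constant $L_2=L+L_1+1$.

Suppose $|\Theta_W(\eta,w)|\le2\rho\le1/2$. Then $|MRw|\le1/2+L_1|Rw|$. Since $|Rw|+|MRw|\ge1$, we get $|Rw|\ge1/(2+2L_1)$. The unit vector $\xi=Rw/|Rw|$, which depends only on $w$, therefore satisfies

$$
|(\Psi(\eta)+W)\xi|\le\rho',\qquad\rho':=4(1+L_1)\rho . \tag{7}
$$

From now on, $\rho$ is so small that $\rho'\le1$.

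*Step 2: a random perturbation.* Draw $W$ uniformly from the balanced matrices of norm at most $\sigma$. Let $A_W=\{(\eta,w):|\Theta_W(\eta,w)|\le2\rho\}$.

For each unit vector $\xi$, the random vector $W\xi$ has a bounded density on the hyperplane $\mathbf 1^\perp\subset\mathbb R^m$. By rotational invariance, this density does not depend on $\xi$. So for fixed $(\eta,w)$, the probability of (7) is at most $C\rho^{m-1}$. The probability is zero unless

$$
|\Psi(\eta)\xi|\le2\qquad\text{and}\qquad|\mathbf 1\cdot\Psi(\eta)\xi|\le\sqrt m\,\rho' .
$$

Fix $w$. By (∗), the set of $\eta$ satisfying both inequalities meets each line of direction $(\xi,0)$ in length at most $2\sqrt m\,\rho'/\mu$. Its volume is thus at most $C\rho$. By Fubini's theorem, the expected measure of $A_W$ is at most $C\rho^m$. Fix a matrix $W$ for which the measure of $A_W$ is at most $C\rho^m$.

*Step 3: conclusion.* Suppose $|\Theta_W|<\rho$ at some point. Then $A_W$ contains the ball of radius $\rho/L_2$ around that point in $J\times\mathbb S$. This ball has measure at least $\rho^{n+d-1}/C$. Since $m>n+d-1$, that is impossible when $\rho$ is small enough. Hence $|\Theta_W|\ge\rho$ everywhere. The lemma follows because $R$ is invertible and $|Rw|\le1$ on $\mathbb S$. ∎

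Write $y=(p,s)$ and $Y=K\times T$. Let $z_i$ and $\lambda_i$ be the functions of Section A.1 for the consumers of the given smooth family.

**Lemma 8.** *Let $m\ge n+d$ and $\delta_0>0$. There are $C,\gamma>0$ such that, for every sufficiently large real number $N$, there are $C^\infty$ functions $h_1,\dots,h_m$ on $\mathbb R^n$ with*

$$
|h_i|+|Dh_i|\le C/N,\qquad|D^2h_i|\le\delta_0,
$$

*for which the vectors $\hat z_i=z_i+\lambda_iD_ph_i$ satisfy, on $Y$ and for all $\xi\in\mathbb R^d$,*

$$
\Big|\sum_i\hat z_i-\sum_iz_i\Big|\le\frac C{N^2},\qquad\Big(\sum_i(\xi\cdot\hat z_i)^2\Big)^{1/2}\ge\frac\gamma N|\xi| . \tag{8}
$$

*Proof.* All constants in this proof are independent of $N$.

*Step 1: the form of the perturbation.* Fix a compact neighborhood $Y'\subset\Omega\times S$ of $Y$. Let $\Lambda$ be the set of $j\in\mathbb Z^n$ for which the cube $(j+J)/N$ meets $Y$. These cubes cover $Y$. For large $N$, the doubled cubes $(j+2J)/N$ lie in $Y'$.

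Fix a $C^\infty$ function $\varphi$ that equals $1$ on $J$ and is supported in $(-2,2)^n$. For $\eta\in\mathbb R^n$, let $\eta'$ denote its first $d$ coordinates. Given balanced matrices $(W_j)_{j\in\Lambda}$, define the $\mathbb R^m$-valued functions

$$
f^j(\eta)=\varphi(\eta-j)\,W_j(\eta'-j'),\qquad f=\sum_{j\in\Lambda}f^j .
$$

The coordinates of $f$ sum to zero. At most $4^n$ of the supports contain any given point. So there is a constant $A$ such that the first and second derivatives of $f$ are bounded by $A\max_j|W_j|$.

Let $\Psi(\eta)$ be the matrix whose $i$th row is

$$
Nz_i(\eta/N)+D_{\eta'}f_i(\eta).
$$

On the cube $j+J$, the term $f^j$ contributes exactly $W_j$ to $\Psi$.

*Step 2: the hypotheses of Lemma 7.* Suppose all $|W_j|\le1$. On each cube $j+J$ with $j\in\Lambda$, the map $\Psi$ is Lipschitz with a constant $L$ that depends only on $A$ and on the derivatives of the $z_i$ on $Y'$. Choose $\mu>0$ such that $D_p^2e_i(p,v_i(p,s),s)\le-2\mu I$ on $Y'$ for every $i$.

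Let $\xi$ be a unit vector with $|\Psi(\eta_0)\xi|\le2$ at some point of the cube. Then $|\Psi\xi|\le2+2L\sqrt n$ on the whole cube, so $|\xi\cdot z_i(\eta/N)|\le C/N$ there. For large $N$, equation (2) gives $\xi\cdot(D_pz_i)\xi\le-\mu$ at these points. Now

$$
\mathbf 1\cdot\Psi(\eta)\xi=N\sum_i\xi\cdot z_i(\eta/N),
$$

and the derivative of this function in the direction $(\xi,0)$ is $\sum_i\xi\cdot(D_pz_i)\xi\le-\mu$. Thus (∗) holds on each cube.

*Step 3: choosing the matrices.* Divide $\Lambda$ into its $4^n$ residue classes modulo $4$. If $j$ and $j_1$ are distinct members of one class, then $f^{j_1}$ vanishes near $j+J$.

Fix $\sigma_1\in(0,1]$. Recursively, let $\rho_r$ be the constant that Lemma 7 gives for $(L,\mu,\sigma_r)$, and put $\sigma_{r+1}=\min\{\sigma_r,\rho_r/(2A)\}$.

Start with all $W_j=0$. At stage $r$, apply Lemma 7 to the current $\Psi$ on each cube $j+J$ of the $r$th class, and let $W_j$ be the resulting matrix, so that $|W_j|\le\sigma_r$. Choices within a class do not interfere with each other. After stage $r$, we therefore have $|\Psi\xi|\ge\rho_r|\xi|$ on the cubes of that class. All later stages together change $\Psi$ by at most $A\sigma_{r+1}\le\rho_r/2$. At the end,

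$$
|\Psi(Ny)\xi|\ge2\gamma|\xi|\quad\text{for all }y\in Y,\qquad\gamma:=\tfrac14\min_{r\le4^n}\rho_r .
$$

*Step 4: returning to the original scale.* Define

$$
h_i(y)=\frac1{N^2}\sum_{j\in\Lambda}\frac{f^j_i(Ny)}{\lambda_i(j/N)} .
$$

Then $|h_i|+|Dh_i|\le C/N$ and $|D^2h_i|\le C\sigma_1$, where $C$ does not depend on $\sigma_1$. We choose $\sigma_1$ so that $C\sigma_1\le\delta_0$.

On the support of the $j$th term, $\lambda_i(y)/\lambda_i(j/N)=1+O(1/N)$. Hence, on $Y$,

$$
N\lambda_i(y)D_ph_i(y)=D_{\eta'}f_i(Ny)+O(1/N).
$$

Summing over $i$ gives the first inequality in (8). The matrix with rows $N\hat z_i(y)$ equals $\Psi(Ny)+O(1/N)$, which gives the second inequality for large $N$. ∎

**Proof of Theorem 3.** Take $\delta_0$ so that Lemma 6 applies to every consumer. Apply Lemma 8 with $N=\varepsilon^{-1/2}$. Let $M(y)$ be the matrix with rows $\hat z_i(y)$. By (8), its smallest singular value is at least $\gamma\sqrt\varepsilon$, and $|\zeta-\sum_i\hat z_i|\le C\varepsilon$. On $Y$, define

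$$
a=M(M^\top M)^{-1}\Big(\zeta-\sum_i\hat z_i\Big)\in\mathbb R^m .
$$

Then $a$ is continuous, $|a|\le C\sqrt\varepsilon/\gamma$, and

$$
\sum_i(1+a_i)\hat z_i=\zeta .
$$

Extend each $a_i$ continuously to $\mathbb R^n$ with at most twice this bound. If $\zeta$ is smooth, then $a$ is $C^\infty$ near $Y$, and a cutoff gives a $C^\infty$ extension. For small $\varepsilon$, Lemma 6 applies to each pair $(h_i,a_i)$ with $\delta=C\sqrt\varepsilon$. It gives the required utilities. ∎

### A.3 Proof of Theorem 4

The hypothesis is $m\le2d-1+k$. After changing the units of the goods, we may assume that $p^*=\mathbf 1$ is interior to $K$. Let $s^*$ be the center of $T$.

*Step 1: a regular solution of (1).* Consider a Cobb–Douglas consumer with the following data.

- The endowment satisfies $\omega^1=\omega^2+\dots+\omega^\ell$.
- The expenditure share of good 1 is $\alpha_1(s)=\frac12+\beta\cdot(s-s^*)$.
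- The shares $\alpha_2,\dots,\alpha_d$ are positive constants with sum less than $\frac12$, and good $\ell$ receives the remaining share.
- The vector $\beta\in\mathbb R^k$ is small enough that all shares are positive on $T$.

Excess demand for good $c\le d$ is $\alpha_c\,\bar p\cdot\omega/p_c-\omega^c$.

Restrict directions to the form $\xi=(1,\xi_2,\dots,\xi_d)$. Then $\xi\cdot z(p,s)$ is a function of $2d-1+k$ variables. It vanishes at $(p^*,\xi^*,s^*)$, where $\xi^*=(1,0,\dots,0)$. Its partial derivatives there are

$$
\partial_{p_1}=-\frac{\omega^1}2,\qquad\partial_{p_c}=\frac{\omega^c}2,\qquad\partial_{\xi_c}=2\alpha_c\omega^1-\omega^c\quad(2\le c\le d),\qquad D_s=2\omega^1\beta . \tag{9}
$$

The parameters $(\omega^2,\dots,\omega^\ell,\alpha_2,\dots,\alpha_d,\beta)$ range over a nonempty open subset of $\mathbb R^{2d-1+k}$, and they can be recovered continuously from (9). The attainable gradients therefore form an open set. Choose $m$ such consumers with linearly independent gradients. Then

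$$
\Phi(p,\xi,s)=\big(\xi\cdot z_i(p,s)\big)_{i=1}^m
$$

vanishes and is a submersion at $(p^*,\xi^*,s^*)$.

*Step 2: the solution persists.* There is a small closed $m$-dimensional disk $\Delta$ through $(p^*,\xi^*,s^*)$ that $\Phi$ maps homeomorphically onto a closed ball around $0$, of radius $\rho$, say. We take $\Delta$ and $\tau_0>0$ so small that $s\in T$ and $p+\tau\xi\in K$ whenever $(p,\xi,s)\in\Delta$ and $|\tau|\le\tau_0$.

For any other family, define $\Phi'$ in the same way. By Lemma 1, the families with $\sup_\Delta|\Phi'-\Phi|<\rho$ form an open neighborhood $V$ of our Cobb–Douglas family. For each of them, the map $w\mapsto w-\Phi'((\Phi|_\Delta)^{-1}(w))$ sends the ball into itself. By Brouwer's theorem, $\Phi'$ has a zero in $\Delta$.

By Lemma 3, the excess demand of every family in $V$ therefore lies in

$$
\mathcal N=\big\{\zeta:\ \text{for some }(p,\xi,s)\in\Delta,\ \ \tau\,\xi\cdot\zeta(p+\tau\xi,s)\le0\ \text{ for all }|\tau|\le\tau_0\big\}.
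$$

This set is closed because $\Delta$ is compact.

*Step 3: $\mathcal N$ has empty interior.* Given a continuous $\zeta$ and $\varepsilon>0$, put $\zeta_R(p,s)=\zeta(p,s)+\varepsilon\sin(Rp_1)\,\xi^*$. For $(p,\xi,s)\in\Delta$, let

$$
g(\tau)=\xi\cdot\zeta_R(p+\tau\xi,s)=\xi\cdot\zeta(p+\tau\xi,s)+\varepsilon\sin\big(R(p_1+\tau)\big).
$$

The sine equals $1$ at some $\tau_+\in(0,2\pi/R]$ and $-1$ at some $\tau_-\in[-2\pi/R,0)$. By uniform continuity of $\zeta$, for large $R$ we have $g(\tau_+)>g(\tau_-)$ at every point of $\Delta$. Membership in $\mathcal N$ would require $g(\tau_+)\le0\le g(\tau_-)$ at some point of $\Delta$. Thus $\zeta_R\notin\mathcal N$, although $\|\zeta_R-\zeta\|\le\varepsilon$. ∎

### A.4 Proof of Theorem 2 and Corollary 1

**Proof of Theorem 2.** A basic neighborhood of a preference is defined by finitely many strict inequalities between utilities. These survive every sufficiently small uniform change in the utility function. Hence Theorem 3 with $k=0$ shows that statement 1 implies statements 2 and 3.

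Assume statement 2, and let $A\subset\mathcal Z$ be open and dense. The set $Z^{-1}(A)$ is open by Lemma 1. By Lemma 2, any nonempty open set $V\subset\mathcal E_m$ contains a smooth economy. So $Z(V)$ has nonempty interior and meets $A$. This proves statement 4.

Now suppose $m<2\ell-2$. Theorem 4 with $k=0$ gives an open set $V$ that contains a smooth economy, and a closed nowhere dense set $\mathcal N\supset Z(V)$. Statement 2 therefore fails. Statement 3 fails because smooth functions are dense in $\mathcal Z$, so those outside $\mathcal N$ are dense as well. Statement 4 fails for $A=\mathcal Z\setminus\mathcal N$. ∎

**Proof of Corollary 1.** By statement 4 of Theorem 2, the preimage of a closed nowhere dense set is nowhere dense. This proves part 1. Part 3 follows because $Z$ is both continuous and open at $E$.

For part 2, monotonicity implies that comparisons between rational bundles generate the topology of $\mathcal P$. So $\mathcal E_m$ has a countable basis $(V_\nu)$. If $Z$ is not open at $E$, then $E$ belongs to $V_\nu\setminus Z^{-1}(\operatorname{int}Z(V_\nu))$ for some $\nu$. This set is relatively closed in the open set $V_\nu$ and contains no smooth economy. By Lemma 2, it is nowhere dense. ∎

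### A.5 Proof of Proposition 1 and Theorem 1

**Lemma 9.** *If $m\ge\ell$, there is a smooth economy such that, for every $p\in K$, the vectors $z_i(p)$ span $\mathbb R^d$ and sum to zero.*

*Proof.* Give every consumer the utility $\frac1\ell\sum_c\log x^c$. Its expenditure function is $e(p,t)=\ell\exp(t)(p_1\cdots p_d)^{1/\ell}$.

*Step 1: positive weights.* Suppose for the moment that each consumer owns one unit of a single good, and that every good is owned by someone. An owner of good $c$ has excess demand

$$
y_c(p)=\frac{\bar p_c}\ell\Big(\frac1{p_1},\dots,\frac1{p_d}\Big)-\mathbf e_c ,
$$

where $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis and $\mathbf e_\ell=0$. These vectors span $\mathbb R^d$, and $\sum_cy_c/\bar p_c=0$. So there are $C^\infty$ weights $\pi_i(p)>0$ with $\sum_i\pi_iz_i=0$.

Now add a small multiple of $\mathbf 1$ to each endowment. Spanning persists near $K$. The least-squares formula in the proof of Theorem 3 gives a small smooth correction of the weights that restores $\sum_i\pi_iz_i=0$. After multiplying by a constant, $0<\pi_i<1$ near $K$. It remains to realize each $\pi_iz_i$ on $K$ by a smooth preference.

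*Step 2: realizing the weights.* Fix $i$ and let $b=e-\bar p\cdot\omega_i$. Choose three $C^\infty$ functions:

- a concave $G$ with $G(r)=r$ for $r\le0$, $G''<0$ on $(0,\infty)$, and $0<\inf G'<\min_K\pi_i$;
- a compactly supported $\theta$ on $\Omega\times\mathbb R$ with $G'(\theta(p,v(p)))=\pi_i(p)$ for $p\in K$;
- a nonincreasing $\chi(t)\in[0,1]$ that equals $1$ near the support of $\theta$ and vanishes for large $t$.

Define $b^\kappa$ by (4), and put $\tilde e=e+\chi(t)(b^\kappa-b)$. We check the hypotheses of Lemma 4 for small $\kappa$. The $O(\kappa)$ terms in (5) and (6) vanish outside the compact support of $\theta$.

Outside that support, $b^\kappa=\kappa G(b/\kappa)\le b$, with equality where $b\le0$. The set $\{b\ge0,\ t\le t_1\}$ is compact in $\Omega\times\mathbb R$ for each $t_1$. Indeed, on this set $t$ is bounded below, and the ratio of the geometric to the arithmetic mean of the coordinates of $\bar p$ is bounded away from zero. Thus $\tilde e=e$ outside a compact set.

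By (6), $D_p^2b^\kappa<0$, and so $D_p^2\tilde e<0$. By (5), $b_t^\kappa>0$. Since $\chi'(b^\kappa-b)\ge0$, we get $\tilde e_t>0$.

Concavity of $G$ gives $b^\kappa\ge G'(r)b$. Together with (5) and $0<G'\le1$, this yields

$$
\omega_i+(D_pb^\kappa,\ b^\kappa-p\cdot D_pb^\kappa)\ \ge\ (1-G'(r))\,\omega_i+G'(r)H+O(\kappa)\ \gg\ 0 .
$$

The vector $\tilde H$ is a convex combination of the left side and $H$, so it lies in $X$.

Lemma 4 now gives a smooth utility. At $(p,v(p))$ with $p\in K$, we have $\chi=1$, $b^\kappa=0$ and $D_pb^\kappa=\pi_iz_i$. So its excess demand on $K$ is $\pi_iz_i$. ∎

**Proof of Proposition 1.** Regard the economy of Lemma 9 as a constant family. Let $\zeta\in C(K\times T,\mathbb R^d)$. By spanning, there are continuous functions $a_i$ with $\zeta=\sum_ia_iz_i$. Extend them to bounded continuous functions on $\mathbb R^{d+k}$.

For large $R$, apply Lemma 6 with $h=0$ and multipliers $a_i/R$. This gives a family $(\tilde u_i,\omega_i)$ with excess demand $\sum_i(1+a_i/R)z_i=\zeta/R$. The family with utilities $\tilde u_i(x/R,s)$ and endowments $R\omega_i$ has excess demand $\zeta$. ∎

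**Proof of Theorem 1.** Let $m\ge\ell$. Since $Z$ is continuous, it suffices to show that $A\subset\mathcal Z$ is uniformly closed whenever $Z^{-1}(A)$ is closed.

Let $\zeta_\nu\in A$ converge to $\zeta$. Linear interpolation gives a continuous path in $\mathcal Z$ that equals $\zeta_\nu$ at $s=1/\nu$ and $\zeta$ at $s=0$. By Proposition 1, it is the excess demand of a family $(E_s)$. Each $E_{1/\nu}$ lies in the closed set $Z^{-1}(A)$, so $E_0$ does too. Hence $\zeta\in A$.

For $m<\ell$ we follow Debreu [5]. Take $p^*$ interior to $K$, and let $\zeta(p)=p-p^*$. If $\zeta=Z(E)$, then the $m$ vectors $z_i(p^*)$ sum to zero, so their span has dimension at most $m-1<d$. Thus (1) holds at $p^*$ for some $\xi\ne0$. Lemma 3 gives $\tau^2|\xi|^2\le0$ for all small $\tau$, a contradiction. So $Z^{-1}(\{\zeta\})$ is empty. The singleton $\{\zeta\}$ is then open in the final topology but not in the uniform topology. ∎
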